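# The Price of Cross-References in S4F Standpoint Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorczyca and Strass showed that adding standpoints to the non-monotonic modal logic S4F leaves its complexity unchanged, and proposed to look for simpler procedures for its logic programming and argumentation fragments. We determine how far this is possible for finite propositional programs. Minimal model existence is in NP for standpoint argumentation frameworks and for programs whose rules mention only their own standpoint. Once rules may refer to the commitments of other standpoints, it is coNP-complete for definite programs and $\Sigma_2^P$-complete for normal ones. It is also $\Sigma_2^P$-complete for programs with diamonds but without negation or disjunction, which in plain S4F always have a minimal model. We classify all restrictions on the direction of references. We also give a graph invariant of the pattern of references, its number $\kappa$ of *cores*, such that minimality can be checked in time $\kappa\cdot\mathrm{poly}$. Conversely, every pattern on $m$ standpoints with $\kappa>2^nm$ encodes satisfiability of $n$-input circuits under a randomised reduction.

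## Introduction

Standpoint logic keeps the commitments of several parties in one theory, writing $\Box_s\varphi$ when standpoint $s$ is committed to $\varphi$ (Gómez Álvarez and Rudolph 2021). Gorczyca and Strass (2026) combined it with non-monotonic S4F. They proved that minimal model existence remains $\Sigma_2^P$-complete and encoded it in disjunctive answer set programming (ASP).

Normal logic programs and argumentation frameworks embed into S4F and are only NP-complete. Gorczyca and Strass therefore list, as future work, simpler procedures for the standpoint versions of these two languages. They do not fix a syntax for them. We take rules annotated with a standpoint, like their defaults, and let a rule also mention what other standpoints are committed to. Such cross-references look harmless, since two nested boxes collapse to one in both constituent logics. In the combination they do not.

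**Example 1.** A ward $\mathsf W$ inherits the commitments of its hospital $\mathsf H$, written $\mathsf W\preccurlyeq\mathsf H$. Consider the rules

$$\Box_{\mathsf W}(\Box_{\mathsf H}\mathit{mask}\leftarrow),\qquad \Box_{\mathsf W}(\mathit{wear}\leftarrow\mathit{mask}),\qquad \Box_{\mathsf H}(\mathit{mask}\leftarrow\Box_{\mathsf W}\mathit{wear}).$$

The ward reports that the hospital has a mask policy, the ward follows such a policy, and the hospital adopts what the ward practises. The first rule alone has no minimal model, and the other two alone derive nothing. Together they yield $\Box_{\mathsf H}\mathit{mask}$, by a case distinction. An attempt to weaken a model either involves the ward, and then its report counts, or leaves the ward untouched, and then its practice counts.

We turn this hidden disjunction into lower bounds and locate where they stop. Theorem 15 classifies the complexity by the directions in which references run through the hierarchy of standpoints. The problem is in NP if heads refer only downward or bodies only upward, and $\Sigma_2^P$-complete for normal programs otherwise. Theorems 9 and 12 bound the cost of each individual pattern of references from above and below. Argumentation frameworks stay in NP under all patterns (Proposition 17).

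**Related Work.** The closest result is that Standpoint $\mathcal{EL}$ becomes intractable if standpoints may be empty (Gómez Álvarez, Rudolph and Strass 2023). The idea of using emptiness as a Boolean variable comes from there. S4F standpoint logic forbids empty standpoints, but allows the *outer* part of a standpoint to be empty. Example 14 in the extended version of Gorczyca and Strass (2026) shows that nested boxes can detect this, without drawing conclusions about complexity. Their earlier work (2024) treats standpoint argumentation under a different semantics. Complexity preservation for defeasible standpoint logics is studied by Leisegang, Meyer and Rudolph (2026). Our proofs use the here-and-there reading of S4F (Truszczyński 2007), saturation (Eiter and Gottlob 1995) and pairwise independent hashing (Valiant and Vazirani 1986).

## Background

### S4F Standpoint Logic

We follow Gorczyca and Strass (2026). Fix a finite set of atoms and a finite set $\mathcal S$ of standpoints containing $*$. Formulas are built with $\neg$, $\wedge$ and $\Box_s$, and $\Diamond_s$ abbreviates $\neg\Box_s\neg$. A theory consists of formulas and sharpening statements $s\preccurlyeq u$.

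A *structure* $\mathfrak F=(\Pi,\sigma,\tau,\gamma)$ has a set $\Pi$ of precisifications, each with a valuation $\gamma(\pi)$. The set $\Pi$ is the disjoint union of the *inner* precisifications $\sigma(*)$ and the *outer* ones $\tau(*)$. Each standpoint has sets $\emptyset\ne\sigma(s)\subseteq\sigma(*)$ and $\tau(s)\subseteq\tau(*)$.

The formula $\Box_s\varphi$ holds at an inner precisification iff $\varphi$ holds throughout $\sigma(s)$. It holds at an outer one iff $\varphi$ holds throughout $\sigma(s)\cup\tau(s)$. The statement $s\preccurlyeq u$ holds iff $\sigma(s)\subseteq\sigma(u)$ and $\tau(s)\subseteq\tau(u)$. A *model* satisfies the theory everywhere, and $\models$ is entailment over all models.

An *S5 model* is a model without outer precisifications. Unfolding the preference order of Gorczyca and Strass, an S5 model $\mathfrak F$ is *minimal* iff every model $\mathfrak F'$ with $\gamma'(\sigma'(s))=\gamma(\sigma(s))$ for all $s$ also has $\gamma'(\tau'(s))\subseteq\gamma(\sigma(s))$ for all $s$.

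The *hierarchy* $\preccurlyeq$ of a theory is the least preorder that contains its sharpening statements and has $*$ on top. We write ${\uparrow}X$ and ${\downarrow}X$ for upward and downward closure. An *up-set* is a set $A={\uparrow}A$. The *width* is the size of a largest antichain.

### Logic Programs and Circuits

Answer set existence for normal programs is NP-complete (Marek and Truszczyński 1991). A Boolean circuit can be evaluated by a definite program of linear size with two atoms per input and gate, one for each truth value. We call this its *dual-rail program*.

A problem with parameter $k$ is in W[P] if it is solvable in time $f(k)\cdot\mathrm{poly}(n)$ with $f(k)\log n$ nondeterministic bits, for computable $f$. Deciding whether a circuit accepts an input with exactly $k$ ones is W[P]-complete (Flum and Grohe 2006).

## Standpoint Logic Programs

**Definition 2.** A *commitment* is a formula $\Box_u\ell$ with $\ell$ a literal, and $u$ is its *owner*. A *rule* has the form
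$$\Box_s(a\leftarrow B,\ {\sim}N,\ \Diamond D)$$
with *annotation* $s$, a commitment $a$ as *head*, and finite sets $B,N,D$ of commitments. The set $B$ is the *positive body*. The rule abbreviates
$$\Big(\bigwedge_{b\in B}\Box_sb\ \wedge\bigwedge_{b\in N}\Box_s\neg\Box_sb\ \wedge\bigwedge_{b\in D}\Box_s\Diamond_sb\Big)\to\Box_sa .$$
A *program* is a finite set of rules and sharpening statements. A program whose literals are all atoms is *normal* if every $D$ is empty, *positive* if every $N$ is empty, and *definite* if both hold.

Inside a rule annotated with $s$ we write $\ell$ for $\Box_s\ell$. Since $\Box_s\Box_s\ell$ is equivalent to $\Box_s\ell$, a normal rule that mentions only its own standpoint is the usual S4F translation of a normal rule (Schwarz and Truszczyński 1994), with $\Box_s$ as modality.

### Characterising Minimal Models

A set of commitments is *hereditary* if with $\Box_u\ell$ it contains $\Box_s\ell$ for all $s\preccurlyeq u$. A rule is *applicable* in a set $I$ if $B\cup D\subseteq I$ and $N\cap I=\emptyset$.

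**Definition 3.** A *candidate* is a hereditary set $I$ that contains the head of every rule applicable in it and no pair $\Box_sp,\Box_s\neg p$. For an up-set $A$, a hereditary set $J\subseteq I$ is *$A$-closed* if:

- **(C1)** $J$ contains every member of $I$ whose owner is outside $A$;
- **(C2)** $J$ contains the head of every rule that is applicable in $I$, is annotated in $A$ and has $B\subseteq J$.

The candidate $I$ *passes* $A$ if it has no proper $A$-closed subset. It is *stable* if it passes every up-set.

Whether $I$ passes a given $A$ is decidable in polynomial time by forward chaining. Intuitively, a program has one reduct for each up-set.

For a structure $\mathfrak F$, let $I(\mathfrak F)$ contain $\Box_s\ell$ iff $\ell$ holds throughout $\sigma(s)$. Let $J(\mathfrak F)$ contain it iff $\ell$ holds throughout $\sigma(s)\cup\tau(s)$, that is, iff $\mathfrak F$ satisfies it everywhere. Put $A(\mathfrak F)=\{s\mid\tau(s)\ne\emptyset\}$.

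**Lemma 4.** Let $P$ be a program.

1. If $\mathfrak F$ is a model, then $I(\mathfrak F)$ is a candidate, $A(\mathfrak F)$ is an up-set and $J(\mathfrak F)$ is $A(\mathfrak F)$-closed.
2. For a candidate $I$, let $\mathfrak F_I$ have no outer precisifications, and let $\sigma(s)$ consist of all valuations satisfying $\{\ell\mid\Box_s\ell\in I\}$. Then $\mathfrak F_I$ is a model and $I(\mathfrak F_I)=I$.
3. If $\mathfrak F$ is an S5 model and $J\subseteq I(\mathfrak F)$ is $A$-closed, then adding outer precisifications yields a model $\mathfrak F'$ with $J(\mathfrak F')=J$ and $A(\mathfrak F')=A$.

*Proof.* Take a structure that satisfies the sharpening statements, with associated sets $I,J,A$. Then $I$ and $J$ are hereditary, $A$ is an up-set and (C1) holds. As each $\sigma(s)$ is non-empty, $I$ has no contradictory pair.

A commitment $b$ holds at inner precisifications iff $b\in I$, and at outer ones iff $b\in J$. Hence:

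- $\Box_sb$ holds at inner precisifications iff $b\in I$;
- $\Box_sb$ holds at outer precisifications iff $b\in I$ and either $s\notin A$ or $b\in J$;
- at any precisification, $\Box_s\neg\Box_sb$ holds iff $b\notin I$, and $\Box_s\Diamond_sb$ holds iff $b\in I$.

So the structure is a model iff $I$ contains the heads of the applicable rules and (C2) holds. This proves item 1. It also proves item 2, because a consistent set of literals entails no further literal.

For item 3, let $I=I(\mathfrak F)$. For each $s\in A$ create $\pi_s$, making $\ell$ true if $\Box_s\ell\in J$ and false if $\Box_s\ell\in I\setminus J$. Put $\tau'(u)=\{\pi_s\mid s\in A,\ s\preccurlyeq u\}$. The sharpening statements hold and $A(\mathfrak F')=A$. Heredity gives $J\subseteq J(\mathfrak F')$. If $\Box_u\ell\in I\setminus J$, then $u\in A$ by (C1) and $\ell$ fails at $\pi_u$. Thus $J(\mathfrak F')=J$, and $\mathfrak F'$ is a model. ∎

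**Theorem 5.** The sets $I(\mathfrak F)$ of minimal models $\mathfrak F$ are exactly the stable candidates.

*Proof.* If $I(\mathfrak F)$ has a proper $A$-closed subset, Lemma 4(3) gives some standpoint $u$ an outer valuation outside $\gamma(\sigma(u))$. So $\mathfrak F$ is not minimal.

Conversely, let $I$ be stable and let $\mathfrak F'$ be a model with the same inner valuations as $\mathfrak F_I$. Then $I(\mathfrak F')=I$, and $J(\mathfrak F')=I$ by Lemma 4(1). Every outer valuation of $s$ thus satisfies $\{\ell\mid\Box_s\ell\in I\}$ and is an inner valuation of $s$ in $\mathfrak F_I$. ∎

**Lemma 6.**

1. Over a fixed hierarchy, whether $I$ is a stable candidate depends only on the annotations, heads and positive bodies of the rules applicable in $I$.
2. A definite program has a least candidate, and no other candidate is stable.
3. Let $\Box_hw\in I$. If every applicable rule with $w$ in its head is annotated outside ${\uparrow}h$, then $I$ is not stable.

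*Proof.* Item 1 is immediate. For item 2, the least hereditary set closed under the rules is a candidate, and is an $\mathcal S$-closed subset of every candidate. For item 3, the set $I\setminus\{\Box_vw\mid v\in{\uparrow}h\}$ is ${\uparrow}h$-closed. ∎

Item 3 explains why the first rule of Example 1 has no minimal model.

## Standpoint Logic Programs: Complexity Analysis

### Architectures and Cores

There may be exponentially many up-sets. Which of them matter depends on who may refer to whom.

**Definition 7.** An *architecture* is a hierarchy together with reflexive relations $W$ and $R$ on $\mathcal S$. A program with this hierarchy *conforms* to it if each rule with annotation $s$ has $(s,u)\in W$ for the owner $u$ of its head, and $(s,v)\in R$ for all owners $v$ in its positive body.

We say that $s$ *writes into* $K\subseteq\mathcal S$ if $(s,u)\in W$ for some $u\in K$. The graph $G$ has an edge $s\to u$ iff $s\preccurlyeq u$ or $(s,u)\in R$. A *core* is a strongly connected component $K$ of $G-{\downarrow}Z$, where $Z$ is any set of standpoints that all write into $K$. The number of cores is $\kappa$.

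Below, "component" always means strongly connected component. For $K\subseteq\mathcal S$ put
$$Z_K=\{s\notin{\uparrow}K\mid s\text{ writes into }K\},\qquad A_K=\mathcal S\setminus{\downarrow}Z_K .$$
Then $A_K$ is an up-set containing $K$.

**Lemma 8.** Every set $Z$ witnessing that $K$ is a core is contained in $Z_K$. A set $K$ is a core iff it is a component of $G[A_K]$. The cores can be listed in time $\kappa\cdot\mathrm{poly}(|\mathcal S|)$.

*Proof.* From $K\cap{\downarrow}Z=\emptyset$ we get $Z\cap{\uparrow}K=\emptyset$, so $Z\subseteq Z_K$. Then $K\subseteq A_K\subseteq\mathcal S\setminus{\downarrow}Z$, and $K$ is a component of $G[A_K]$. For the converse, take $Z_K$ as the witness.

To list the cores, start with the components of $G$. For each core $K'$ found and each standpoint $s$, test the components of $G[K']-{\downarrow}s$ and keep the new cores.

Suppose $\{s_1,\dots,s_k\}$ witnesses $K$, and let $K_i$ be the component of $G-{\downarrow}\{s_1,\dots,s_i\}$ that contains $K$. Each $K_i$ is a core, and $K_{i+1}$ is a component of $G[K_i]-{\downarrow}s_{i+1}$. So $K=K_k$ is found. ∎

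**Theorem 9.** A candidate of a conforming program is stable iff it passes $A_K$ for every core $K$. Stability is therefore decidable in time $\kappa\cdot\mathrm{poly}$, and so is minimal model existence for definite programs.

*Proof.* Let $I$ be unstable. Choose an up-set $A$ and an $A$-closed $J\subsetneq I$, with $J$ maximal over all such pairs. Let $O\subseteq A$ be the set of owners of $I\setminus J$.

We first show that $O$ lies in one component of $G[A]$. Take $u\in O$, and let $U$ be the set reachable from $u$ in $G[A]$. It is an up-set, so
$$J'=J\cup\{\Box_v\ell\in I\mid v\notin U\}$$
is hereditary. Also $J'\neq I$, since $u\in U$.

Consider an applicable rule annotated in $U$ with $B\subseteq J'$. Each owner in $B$ is in $U$ or outside $A$. Hence $B\subseteq J$, and the head is in $J$. So $J'$ is $U$-closed. Maximality gives $J'=J$, that is, $O\subseteq U$. As $u$ was arbitrary, $O$ lies in one component $K_0$ of $G[A]$.

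Let $Z=\{s\notin A\mid s\text{ writes into }K_0\}$. Since $A\cap{\downarrow}Z=\emptyset$, some component $K$ of $G-{\downarrow}Z$ contains $K_0$. This $K$ is a core, and $Z\subseteq Z_K$.

We claim that $J$ is $A_K$-closed. Condition (C1) holds because $O\subseteq A_K$. If an applicable rule with annotation $s\in A_K$ has its head outside $J$, then $s$ writes into $K_0$. As $s\notin Z$, we get $s\in A$, and so $B\not\subseteq J$. This is (C2). Hence $I$ does not pass $A_K$.

The running times follow from Lemmas 8 and 6(2). ∎

### Lower Bounds for Every Architecture

We now show that any architecture can run an arbitrary computation on its cores. Fix an architecture. A definite program is *homed* if each atom $p$ has a standpoint $\mathit{home}(p)$ and each rule is of one of two kinds.

- A *reading rule* $p\leftarrow q_1,\dots,q_k$ has annotation $s=\mathit{home}(p)$ and head $\Box_sp$, and requires edges $s\to\mathit{home}(q_i)$. The body item for $q_i$ is $\Box_{\mathit{home}(q_i)}q_i$ if $(s,\mathit{home}(q_i))\in R$, and the inherited $\Box_sq_i$ otherwise.
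- A *report* of $p$ by $s$ is the rule $\Box_s(\Box_{\mathit{home}(p)}p\leftarrow)$, and requires $(s,\mathit{home}(p))\in W$.

Homed programs conform to the architecture. Let $H$ be the set of atoms occurring in heads. For an up-set $A$, let $M(A)\subseteq H$ be the least set that is closed under the reading rules, contains all atoms reported by members of $A$, and contains all $p\in H$ with $\mathit{home}(p)\notin A$.

**Lemma 10.** Let $P$ be homed with $M(\mathcal S)=H$. Its least candidate passes $A$ iff $M(A)=H$. For $p\in H$, we have $P\models\Box_{\mathit{home}(p)}p$ iff $p\in M(A)$ for all up-sets $A$.

*Proof.* Since $M(\mathcal S)=H$, the least candidate is $I_0=\{\Box_vp\mid p\in H,\ v\preccurlyeq\mathit{home}(p)\}$.

If $J$ is an $A$-closed subset of any candidate, then $\{p\in H\mid\Box_{\mathit{home}(p)}p\in J\}$ has the three properties defining $M(A)$. It therefore contains $M(A)$.

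Conversely, let $J=\{\Box_vp\in I_0\mid v\notin A\text{ or }p\in M(A)\}$. If $v\in A$ or $v=\mathit{home}(p)$, then $\Box_vp\in J$ implies $p\in M(A)$. This covers all body items of rules annotated in $A$, so $J$ is $A$-closed. Both claims follow, the second by Lemma 4. ∎

The *code* of $K\subseteq\mathcal S$ is the set of atoms $\{t_v\mid v\in K\}\cup\{f_v\mid v\notin K\}$. A *tester* is an ordinary definite program $Q$ with a goal atom $g$ and no $t_v$ or $f_v$ in a head. It *accepts* $K$ if it derives $g$ from the code of $K$. Write $K_c$ for the component of $c$ in $G$.

**Lemma 11.** Given an architecture, a standpoint $c$ and a tester $Q$ accepting $K_c$, one can construct in polynomial time a homed program $P_c(Q)$ for which the following are equivalent:

1. $Q$ accepts every core containing $c$;
2. $P_c(Q)$ has a minimal model;
3. $P_c(Q)\models\Box_cg$.

*Proof.* Let $m=|\mathcal S|$. To *broadcast* an atom $p$, add fresh atoms $p_{v,i}$ with home $v$, for $v\in\mathcal S$ and $0\le i\le m$, and the reading rules
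$$p_{\mathit{home}(p),0}\leftarrow p,\qquad p_{v,0}\leftarrow\quad(v\ne\mathit{home}(p)),\qquad p_{v,i+1}\leftarrow\{p_{v',i}\mid v\to v'\}.$$
Write $\langle p\rangle_v$ for $p_{v,m}$. Besides the sharpening statements, $P_c(Q)$ has five parts.

(a) The rules of $Q$, with all its atoms homed at $c$.

(b) Broadcasts of $g$ and of each $z_v:=\langle g\rangle_v$. We identify $f_v$ with $\langle z_v\rangle_c$.

(c) For each $(s,u)\in W$, an atom $e_{su}$ with home $u$, the rule $e_{su}\leftarrow z_u$, a report of $e_{su}$ by $s$, and a broadcast of $e_{su}$.

(d) The following rules with heads homed at $c$, for all $s,v$ and all edges $v\to v'$:
$$\begin{aligned}
&\mathit{ok}_s\leftarrow\{\langle e_{su}\rangle_c\mid(s,u)\in W\}, &&\mathit{on}_v\leftarrow\{\mathit{ok}_s\mid v\preccurlyeq s\},\\
&\mathit{fw}_c\leftarrow\mathit{on}_c, &&\mathit{fw}_{v'}\leftarrow\mathit{fw}_v,\mathit{on}_{v'},\\
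&\mathit{bw}_c\leftarrow\mathit{on}_c, &&\mathit{bw}_v\leftarrow\mathit{bw}_{v'},\mathit{on}_v,\\
&t_v\leftarrow\mathit{fw}_v,\mathit{bw}_v.
\end{aligned}$$

(e) The rule $p\leftarrow g$ for each atom $p$ with home $c$ that heads a rule with non-empty body in (a)–(d).

Once $g$ is derived, (b), (c) and (e) derive every head. So $M(A)=H$ iff $g\in M(A)$. In particular this holds if $c\notin A$.

Now let $c\in A$. Let $K(A)$ be the component of $c$ in $G[A]$, put
$$Z(A)=\{s\notin A\mid s\text{ writes into }K(A)\},$$
and let $K^+(A)$ be the component of $c$ in $G-{\downarrow}Z(A)$. Then $K(A)\subseteq K^+(A)$, and $K^+(A)$ is a core.

Define $M^-(A)$ like $M(A)$, but without the rules in (a) and (e). Call an atom *missing* if it is not in $M^-(A)$. By induction on $i$, the atom $p_{v,i}$ is missing iff $p$ is missing and $G[A]$ has a walk of length $i$ from $v$ to $\mathit{home}(p)$. Since $G$ has loops, walks of length $m$ capture reachability. As $g$ is missing, we obtain in turn:

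- $f_v$ is missing iff $v\in K(A)$;
- $\langle e_{su}\rangle_c$ is missing iff $s\notin A$ and $u\in K(A)$;
- $\mathit{ok}_s$ is missing iff $s\in Z(A)$;
- $t_v\in M^-(A)$ iff $v\in K^+(A)$.

So $M^-(A)$ contains the code of $K^+(A)$, which gives:

$$\text{if }Q\text{ accepts }K^+(A),\text{ then }M(A)=H.\tag{$\dagger$}$$

As $K^+(\mathcal S)=K_c$, Lemma 10 applies. With $(\dagger)$, it shows that item 1 implies items 2 and 3.

Suppose instead that $Q$ rejects a core $K\ni c$, and take $A=A_K$. Then $K(A)=K$ and $Z(A)\supseteq Z_K$, so $K^+(A)=K$. The atoms $t_v,f_v$ in $M^-(A)$ thus form exactly the code of $K$. Add to $M^-(A)$ what $Q$ derives from this code. The result omits $g$ and is closed under all reading rules. Hence $g\notin M(A)$, and items 2 and 3 fail. ∎

This gives two converses of Theorem 9. The first is unconditional and concerns procedures that test a fixed family of reducts. The second concerns arbitrary algorithms.

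**Theorem 12.** Consider any architecture with $m$ standpoints and $\kappa$ cores.

1. If passing a fixed family of up-sets implies stability for all conforming definite programs, then that family has at least $\kappa/m-1$ members.
2. From the architecture and a circuit $C$ with $n$ inputs, where $\kappa>2^nm$, one can construct a conforming definite program in randomised polynomial time. If $C$ is unsatisfiable, the program has a minimal model. Otherwise it has none, with probability at least $1/2$.

*Proof.* Some standpoint $c$ lies in at least $\kappa/m$ cores.

For item 1, take a core $K\ne K_c$ containing $c$, and a tester rejecting only $K$. The least candidate of the resulting program is unstable. By the proof of Lemma 11, it passes every $A$ except those with $c\in A$ and $K^+(A)=K$. The map $K^+$ does not depend on the tester, so different cores need different up-sets.

For item 2, view subsets of $\mathcal S$ as vectors and draw a uniformly random affine map $\eta\colon\mathbb F_2^m\to\mathbb F_2^n$. For each $v\in\mathcal S$, let $Q_v$ be a dual-rail tester that accepts $K$ iff $K=K_v$ or $C(\eta(K))=0$. Output the union of the programs $P_v(Q_v)$ over disjoint atoms. Candidates and closed sets split along the atoms, so the union has a minimal model iff every part has one. By Lemma 11, this holds if $C$ is unsatisfiable.

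Now let $C(x)=1$, and let $X$ count the cores $K\ne K_c$ containing $c$ with $\eta(K)=x$. Its mean $\mu$ is at least 1. The values of $\eta$ are pairwise independent, so $\mathbb E[X^2]\le\mu+\mu^2$. Therefore
$$\Pr[X>0]\ge\mu^2/\mathbb E[X^2]\ge1/2.$$
If $X>0$, then $P_c(Q_c)$ has no minimal model. ∎

Take $n$ as large as item 2 permits. Any algorithm with running time $\kappa^{1-\varepsilon}\cdot\mathrm{poly}$ on an architecture then gives a randomised satisfiability test for arbitrary $n$-input circuits in time $2^{(1-\varepsilon)n}\cdot\mathrm{poly}(|C|,m)$.

**Corollary 13.** On hierarchies of bounded width, minimal model existence is in NP, and in P for definite programs. With the width as parameter, non-existence for definite programs is W[P]-complete.

*Proof.* At width $k$, each up-set is generated by at most $k$ standpoints. Enumerating or guessing these gives the upper bounds.

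For hardness, take a circuit with inputs $0,\dots,n-1$ and a weight $k$, where $n,k\ge2$. Place $k$ disjoint chains of $n-1$ standpoints below $*$, and let $W=R=\mathcal S^2$. The cores are the non-empty up-sets. They correspond to tuples in $\{0,\dots,n-1\}^k$, by counting their elements on each chain.

Let $Q$ reject a tuple iff its entries are distinct and the circuit accepts the input with ones at exactly those positions. Then $Q$ accepts $K_*=\mathcal S$. Apply Lemma 11 with $c=*$. ∎

### Complexity by Direction of References

To reach the second level of the polynomial hierarchy, we add a guess. Let $P$ be definite, and let $c,s,h$ be standpoints with $s\preccurlyeq c$ and $h\not\preccurlyeq s$. For each $x$ in a set $X$, take atoms $x^+,x^-$ that occur in no head of $P$.

An *assignment* is a set $E$ containing at most one of $x^+,x^-$ for each $x$. It is *total* if it always contains one. Let $P_E=P\cup\{\Box_c(p\leftarrow)\mid p\in E\}$. With a fresh atom $w$, define
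$$\begin{aligned}
P^{\sim}&=P\cup\{\Box_c(x^+\leftarrow{\sim}x^-),\ \Box_c(x^-\leftarrow{\sim}x^+)\mid x\in X\},\\
P^{\Diamond}&=P\cup\{\Box_c(x^+\leftarrow\Diamond\Box_cx^+),\ \Box_c(x^-\leftarrow\Diamond\Box_cx^-),\ \Box_s(\Box_hw\leftarrow x^+,x^-)\mid x\in X\}.
\end{aligned}$$
The first program is normal and the second is positive.

**Lemma 14.** $P^{\sim}$ has a minimal model iff $P_E$ has one for some total assignment $E$. Likewise, $P^\Diamond$ has a minimal model iff $P_E$ has one for some assignment $E$.

*Proof.* Let $I$ be stable for $P^\sim$, and let $E$ collect the head atoms of the applicable new rules. By Lemma 6(1,2), $I$ is stable for $P_E$ and is its least candidate. So $\Box_cx^-\in I$ iff $x^-\in E$. Hence $x^+\in E$ iff $x^-\notin E$.

Let $I$ be stable for $P^\Diamond$. By Lemma 6(3), no rule with head $\Box_hw$ is applicable. By heredity, $E=\{x^\pm\mid\Box_cx^\pm\in I\}$ is therefore an assignment. By Lemma 6(1), $I$ is stable for $P_E$.

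Conversely, a stable candidate $I$ of $P_E$ is its least one. So $\Box_vx^\pm\in I$ iff $x^\pm\in E$ and $v\preccurlyeq c$. The applicable new rules of $P^\Diamond$ are then exactly those with head atom in $E$. The same holds for $P^\sim$ if $E$ is total. Apply Lemma 6(1). ∎

A reference from an annotation $s$ to an owner $u$ is *upward* if $u$ is strictly above $s$, *downward* if it is strictly below, and *sideways* if they are incomparable. A *fragment* permits a set of these directions in heads and a set in positive bodies. References with $s\preccurlyeq u\preccurlyeq s$ are always permitted.

**Theorem 15.** For each of the 64 fragments, minimal model existence has the following complexity.

| Permitted directions | definite | positive | normal, or unrestricted rules |
|---|---|---|---|
| heads at most downward | always exists | always exists | NP-complete |
| otherwise, bodies at most upward | in P | NP-complete | NP-complete |
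| all remaining fragments | coNP-complete | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete |

The upper bounds allow arbitrary references under $\sim$ and $\Diamond$. The lower bounds use none.

*Proof. Upper bounds.* Stability is in coNP by Definition 3. With Theorem 5 and Lemma 6(2), this gives the third row.

In the first row, every $Z_K$ is empty, so the cores are the components of $G$. In the second row, $G$ is the hierarchy, so cores are classes of equivalent standpoints. In both rows $\kappa\le|\mathcal S|$, and Theorem 9 applies.

*First row.* Here a candidate is stable iff it passes $\mathcal S$. For a positive program, let $\Gamma(I)$ be the least hereditary set closed under $a\leftarrow B$ for all rules with $D\subseteq I$. For a candidate $I$, this is its least $\mathcal S$-closed subset. Every fixpoint of $\Gamma$ is a candidate. So the stable candidates are the fixpoints of $\Gamma$, and one exists because $\Gamma$ is monotone.

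For $\mathcal S=\{*\}$, the stable candidates of a normal program are its answer sets. This gives NP-hardness in the last column.

*Second row.* Take incomparable $s,d$ strictly below $c$. Let $h=c$ if upward heads are permitted, and $h=d$ otherwise. Given a circuit with inputs $X$, let $Q$ be its dual-rail program, with inputs $x^\pm$ and goal $g$. Let $P$ consist of the rules of $Q$ annotated with $c$, together with $\Box_h(e\leftarrow g)$ and $\Box_s(\Box_he\leftarrow)$.

Let $I$ be the least candidate of $P_E$. By (C1) and (C2), every $A$-closed subset of $I$ is closed under all rules whose head is owned by their annotation. If $Q\cup E$ derives $g$, such a subset contains $\Box_he$ and so equals $I$. Otherwise $I$ is unstable by Lemma 6(3).

Derivability of $g$ is preserved when $E$ is extended to a total assignment. By Lemma 14, $P^\Diamond$ thus has a minimal model iff the circuit is satisfiable.

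*Third row.* We reduce from the truth of $\exists X\forall Y\varphi$. After adding a universal variable, we may assume that $\varphi$ has the form $y_0\vee\varphi'$ with $y_0\in Y$.

Let $\mathcal S=Y\cup\{c,d,*\}$, with $Y\cup\{d\}$ an antichain and $Y$ strictly below $c$. Apart from the reflexive pairs, define $W$ and $R$ as follows.

- $W=Y\times\{h\}$, where $h=c$ if upward heads are permitted. Otherwise sideways heads are permitted, and $h=d$.
- If downward bodies are permitted, put $d$ strictly below $c$ and let $R=\{c\}\times(Y\cup\{d\})$.
- Otherwise sideways bodies are permitted. Make $d$ incomparable with $c$ and let $R=\{(c,d),(d,c)\}\cup(\{d\}\times Y)$.

In all four cases, conforming programs lie in the fragment. The cores containing $c$ are exactly the sets $\{c,d\}\cup Y'$ with $Y'\subseteq Y$.

Let $Q$ be the dual-rail program of $\varphi$, with inputs $x^\pm,t_y,f_y$. It contains the rule $g\leftarrow t_{y_0}$, so it accepts $K_c$. For $P=P_c(Q)$ we have $P_E=P_c(Q\cup E)$. By Lemma 11, $P_E$ has a minimal model iff $Q\cup E$ accepts all the cores above.

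This property is preserved when $E$ is extended. For total $E$, it says that $\forall Y\varphi$ holds under $E$. Apply Lemma 14 with $s=y_0$: each of $P^\sim$ and $P^\Diamond$ has a minimal model iff $\exists X\forall Y\varphi$ is true. Taking $X=\emptyset$ gives coNP-hardness for definite programs. ∎

Plain S4F lies in the first row. For positive programs, standpoints thus turn a trivial problem into a $\Sigma_2^P$-complete one. Monotonic reasoning becomes harder as well.

**Corollary 16.** Entailment of a commitment by a definite program is coNP-complete in every fragment of the third row. It is in P for $\mathcal S=\{*\}$, and also when only S5 models are admitted, that is, in both constituent logics.

*Proof.* By Lemma 4, a commitment is entailed iff it lies in every $A$-closed subset of every candidate, for every $A$. This is in coNP. Hardness follows from Lemma 11(3) with the reduction above. In the two special cases, only $A=\emptyset$ and $A=\mathcal S$ can occur, so entailment is membership in the least candidate. ∎

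### Argumentation Frameworks

In the translation used by Gorczyca and Strass, an argument $p$ becomes $p\leftarrow{\sim}\neg p$, and an attack of $p$ on $q$ becomes $\neg q\leftarrow p$. By a *standpoint argumentation framework* we mean a program of such rules, with arbitrary annotations and owners.

**Proposition 17.** If every positive body has at most one element, stability is decidable in polynomial time. Hence minimal model existence for standpoint argumentation frameworks is in NP.

*Proof.* Let $I$ be a candidate and $e\in I$. Compute the least pair $(L,A)$ with $e\in L$ such that:

- $A$ is an up-set containing the owners of $L$;
- if $\Box_s\ell\in L$, $s\preccurlyeq u$ and $\Box_u\ell\in I$, then $\Box_u\ell\in L$;
- every applicable rule annotated in $A$ with head in $L$ has $B\subseteq L$.

If no rule in the last item has $B=\emptyset$, then $I\setminus L$ is $A$-closed, and $I$ is unstable.

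Conversely, let $J$ be $A'$-closed with $e\notin J$. Since $|B|\le1$, the pair $(I\setminus J,A')$ satisfies all three conditions, so it contains $(L,A)$. By (C2), no rule in the last item has $B=\emptyset$. It therefore suffices to try every $e$. ∎

## Normal ASP Encoding

Theorem 9 yields an encoding without disjunction. Guess atoms $i_e$ for all commitments $e$, and use constraints to force a candidate. For each core $K$, add the rules

- $j_{K,e}\leftarrow i_e$, for each $e$ owned outside $A_K$;
- $j_{K,\Box_s\ell}\leftarrow j_{K,\Box_u\ell}$, for $s\preccurlyeq u$;
- $j_{K,a}\leftarrow\{j_{K,b}\}_{b\in B},\{{\sim}i_b\}_{b\in N},\{i_b\}_{b\in D}$, for each rule annotated in $A_K$;
- $\leftarrow i_e,{\sim}j_{K,e}$, for each $e$.

The first three groups compute the least $A_K$-closed set, and the last checks that it is the whole candidate. Answer sets thus correspond one-to-one to stable candidates.

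The encoding can be built in time $\kappa\cdot\mathrm{poly}$, which is polynomial in the first two rows of Theorem 15. In the third row, no polynomial-time reduction to normal ASP exists unless NP = coNP, even for definite programs.

## Discussion

The simplification proposed by Gorczyca and Strass succeeds for argumentation frameworks, and for programs that write only downward or read only upward. In all other fragments, normal and positive programs are as hard as the full logic. For a particular pattern of references, the number of cores determines how many reducts must be tested, up to a factor linear in the number of standpoints.

The increase in complexity needs two ingredients: cross-references, and standpoints that have no outer precisifications while others have some. Suppose the semantics admitted only structures in which all sets $\tau(s)$ are empty or none is. Then only $A=\emptyset$ and $A=\mathcal S$ would remain in Lemma 4, and minimal model existence would be in NP for all programs. The first rule of Example 1 would also have its expected minimal model. We leave open how this change affects theories that are not programs.
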